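\documentclass[preprint]{elsarticle}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{asu}{Assumption}
\renewcommand{\theasu}{(\Alph{asu})}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\epsb}{\bm{\varepsilon}}
\newcommand{\Xb}{\bm{X}}
\newcommand{\fe}{f_\varepsilon}
\newcommand{\fh}{\hat f_Y}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\MISE}{MISE}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Error Bounds for the Multiple Regression-Enhanced Convolution Estimator of the Density of a Response Variable}
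\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we give a short, self-contained proof of the error bounds stated by Fitzpatrick, Loughman and Flitcroft for their convolution estimator of a response density. With $N$ complete cases, $M$ further covariate observations, $L=N+M$, and bandwidth $h$, the bias is $O(h^2+N^{-1})$ and the variance is $O((hNL)^{-1}+L^{-1}+N^{-1})$. Given the covariates, the sum of a fitted value and a residual is an affine function of the errors. Working with its exact conditional density removes the leave-out approximation from the original argument and reduces twelve types of covariance to two. The proof uses only second moments, covers the whole original range of bandwidths, and is uniform in $M$. We make explicit two regularity conditions that the original statement omits, and show by example that the statement is false without them.
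\end{abstract}

\end{frontmatter}

\section{Introduction}
Given $N$ independent observations of a random variable $Y$, its density $f_Y$ is usually estimated by the kernel method of Rosenblatt \cite{rosenblatt} and Parzen \cite{parzen}, whose mean square error (MSE) is of order $N^{-4/5}$ when $f_Y$ has two derivatives. One can do better when
\begin{align*}
Y=m(X)+\eps
\end{align*}
with an error $\eps$ that is independent of the covariate vector $X$. Then $f_Y$ is a convolution, and one may smooth all the sums of a fitted value and a residual. Estimators of this kind are called convolution estimators, and the idea behind them goes back to Frees \cite{frees}.

M\"uller \cite{muller} obtained the parametric rate for such an estimator in nonlinear regression with missing responses, and Li and Tu \cite{litu} did so for a nonlinear least squares fit. Escanciano and Jacho-Ch\'avez \cite{escanciano} and St{\o}ve and Tj{\o}stheim \cite{stove} estimated $m$ nonparametrically, and the latter authors derived expansions of the bias and variance. Schick and Wefelmeyer \cite{sw2013} proved a functional central limit theorem. They also pointed out that the parametric rate is lost when the density of $m(X)$ has strong peaks \cite{sw2013,sw2009}.

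Fitzpatrick, Loughman and Flitcroft \cite{flf} took $m$ to be linear, fitted it by ordinary least squares (OLS), and allowed $M$ further observations of the covariates alone. With $L=N+M$, their main result \cite[Theorems 3.1 and 3.9]{flf} is that the resulting estimator $\fh$ satisfies
\begin{align}\label{eq:main}
\Bias[\fh(y)]=O\Big(h^2+\frac1N\Big),\qquad
\Var[\fh(y)]=O\Big(\frac1{hNL}+\frac1L+\frac1N\Big)
\end{align}
whenever the bandwidth satisfies $h\to0$ and $N^2h\to\infty$. Theirs is the only derivation of \eqref{eq:main} that we know. Following \cite{stove}, it sorts a fourfold sum of covariances into twelve types, replaces the OLS estimator by versions with up to four rows left out, and expands in the estimation error. It then bounds moments of the inverse Gram matrix through determinants and adjugates. This takes twenty-four auxiliary statements, and the error of the replacement is not estimated, although $h$ may be much smaller than the effect of removing one row.

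We condition on the covariates instead, as is usual in the theory of linear models. The argument of each kernel is then exactly affine in the errors, so no replacement is needed. The fitted-value indices require no classification, and two cases remain: a pair of kernel terms uses either different residuals or the same residual. The paper contributes the following.
\begin{enumerate}
\item We prove \eqref{eq:main} from four lemmas, under second moments only, for all the bandwidths above, and uniformly in $M$ and $y$. The bounds of \cite{flf} on the MSE and the mean integrated square error (MISE) follow.
\item We supply two conditions missing from the statement in \cite{flf}: bounds on the derivatives of the error density, and square integrability of the densities of the linear predictors near the true one. Neither can be omitted.
\item We recover the resulting rates in $N$ and $M$ on a larger range of $M$ than the bandwidth condition of \cite{flf} permits. We also show that their further claim about the limit $M\to\infty$ with $N$ fixed, which lies outside that condition, is false in general.
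\end{enumerate}

The density bound in Lemma \ref{lem:density} builds on the Fourier method of Ball and Nazarov, as presented and extended by Rudelson and Vershynin \cite{rv}. In place of their use of the Brascamp--Lieb inequality we apply H\"older's inequality with Ball's determinant weights; see Barthe \cite{barthe}. The decay of the density comes from the classical device of shifting a Fourier integral by half a period. All of these steps are proved below.

Section \ref{sec:estimator} recalls the estimator and fixes the notation and assumptions. Section \ref{sec:theory} proves the error bounds, Section \ref{sec:bandwidth} deduces the rates, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:lemmas} contains three of the four lemmas. Appendix \ref{app:examples} contains examples concerning the assumptions and is not needed for the proof.

\section{Multiple regression-enhanced convolution density estimator}\label{sec:estimator}
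Consider the model $Y=X^T\alpha+\eps$, where $X\in\R^{J+1}$ has first coordinate $1$ and $\eps$ has density $\fe$. For independent $X$ and $\eps$,
\begin{align}\label{eq:conv}
f_Y(y)=E[\fe(y-X^T\alpha)].
\end{align}
We observe $(Y_j,X_j)$ for $j\le N$, and $X_i$ for $N<i\le L$. Let $\Xb$ be the matrix with rows $X_1^T,\dots,X_N^T$, let $\epsb=(\eps_1,\dots,\eps_N)^T$, and put $\Phi_N=N^{-1}\Xb^T\Xb$. The OLS estimator is
\begin{align*}
\hat\alpha=\alpha+N^{-1}\Phi_N^{-1}\Xb^T\epsb,
\end{align*}
and any measurable choice of $\hat\alpha$ may be made when $\Phi_N$ is singular. The residuals are $\hat\eps_j=Y_j-X_j^T\hat\alpha$. Writing $\varphi_h=h^{-1}K(\cdot/h)$ for a kernel $K$, the estimator of \cite{flf} is
\begin{align}\label{eq:estimator}
\fh(y)=\frac1{NL}\sum_{i=1}^L\sum_{j=1}^N\varphi_h(y-T_{ij}),\qquad T_{ij}=X_i^T\hat\alpha+\hat\eps_j.
\end{align}

Let $\Hs\subset\R^N$ be the column space of $\Xb$, and let $e_1,\dots,e_N$ be the standard basis. For invertible $\Phi_N$ put $w_i=N^{-1}\Xb\Phi_N^{-1}X_i\in\Hs$, so that $X_i^T(\hat\alpha-\alpha)=w_i^T\epsb$. Our analysis rests on the identity
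\begin{align}\label{eq:affine}
T_{ij}=X_i^T\alpha+a_{ij}^T\epsb,\qquad a_{ij}=e_j+w_i-w_j\in e_j+\Hs.
\end{align}

\subsection{Notation}
The indices $i,k$ run from $1$ to $L$, and $j,l,m$ run from $1$ to $N$. We write $E_X$ for expectation given $X_1,\dots,X_L$, and $|\cdot|$ for the Euclidean norm. Suppressing the argument $y$, put
\begin{align*}
K_{ij}=\varphi_h(y-T_{ij}),\qquad V_j=\frac1L\sum_iK_{ij},\qquad
\mu_i=(\fe*\varphi_h)(y-X_i^T\alpha),\qquad \bar\mu=\frac1L\sum_i\mu_i.
\end{align*}
Thus $\fh=N^{-1}\sum_jV_j$, and $\mu_i$ is the value that $E_X[K_{ij}]$ would take if $\alpha$ were known. The size of the covariates is measured by
\begin{align*}
\lambda_i=\frac{|X_i|^2}{N},\qquad
\bar\lambda=\frac1L\sum_i\lambda_i+\frac1N\sum_j\lambda_j,\qquad
\kappa=\tr\Phi_N=\sum_m\lambda_m.
\end{align*}
Because of the intercept, $\lambda_i\ge1/N$ and $\kappa\ge1$. We also use the integrable function $\psi(t)=(1+|t|)^{-8/7}$ and its rescalings $\psi_s=s^{-1}\psi(\cdot/s)$.

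Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $\alpha$ and the laws of $X$ and $\eps$. Throughout, $N$ is sufficiently large.

\subsection{Assumptions}
\begin{asu} $K$ is the standard normal density. \end{asu}
\begin{asu} $E[Y^2]$ and $E[|X|^2]$ are finite, and $E[XX^T]$ is invertible. \end{asu}
\begin{asu} The $L$ observations are independent, and each is distributed as $(Y,X)$ or as $X$. \end{asu}
\begin{asu} The error $\eps$ is independent of $X$, with mean zero and variance $\sigma^2$. \end{asu}
\begin{asu} The derivatives $\fe'$, $\fe''$ and $\fe'''$ exist and are bounded. \end{asu}
\begin{asu} As $N\to\infty$, $h\to0$ and $N^2h\to\infty$. \end{asu}
\begin{asu} For some $\eta>0$, the variables $X^T\gamma$ with $|\gamma-\alpha|\le\eta$ have densities $g_\gamma$ with $\sup_\gamma\int g_\gamma^2<\infty$. \end{asu}

Assumptions (A)--(D) and (F) are the setting of \cite{flf}, where independence is used for \eqref{eq:conv} and invertibility is needed to define $\hat\alpha$. Of (F) we use only the weaker condition
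\begin{align}\label{eq:h}
\exp(-N^{1/14})\le h\le1.
\end{align}
Assumption (E) of \cite{flf} asks for four derivatives in order to justify Taylor expansions, but states no bounds on them. Some bound is needed (Example \ref{ex:smooth}), and we do not use the fourth derivative.

Assumption (G) is not listed in \cite{flf}, but \eqref{eq:main} is false without it (Example \ref{ex:binary}). The argument there takes the covariates to have a density and treats as finite an integral proportional to $\int\fe(y-t)g_\alpha(t)^2\,dt$ \cite[Lemma A.7]{flf}. Integrating over $y$ gives the condition in (G) at $\gamma=\alpha$, and Example \ref{ex:nbhd} shows that this single value of $\gamma$ is not enough. By Minkowski's inequality, (G) holds if one covariate with a nonzero coefficient has, given the others, a conditional density whose $L^2$ norm has finite mean. When some slope is nonzero, this covers nondegenerate Gaussian covariates and bounded joint densities of compact support. It also allows the other covariates to be discrete.

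\section{Theoretical Analysis}\label{sec:theory}
Lemma \ref{lem:design} provides an event $\Omega$, determined by $\Xb$, on which $\Phi_N\succeq cI$, and for which $P(\Omega^c)\le Ce^{-cN}$. Both $\fh$ and $\bar\mu$ are probability densities in $y$ bounded by $1/h$, and $h^{-2}P(\Omega^c)=O(1/N)$ by \eqref{eq:h}. Hence $\Omega^c$ contributes $O(1/N)$ to their first and second moments. On $\Omega$, Lemma \ref{lem:moments} gives, for all $i,k$ and all $j\ne l$,
\begin{align}
E_X[K_{ij}]&=\mu_i+O(\lambda_i+\lambda_j),\label{eq:one}\\
E_X[K_{ij}K_{kl}]&=\mu_i\mu_k+O(\lambda_i+\lambda_j+\lambda_k+\lambda_l).\label{eq:two}
\end{align}
The first of these settles the bias.

\begin{theorem}\label{thm:bias}
Under assumptions (A)--(F), uniformly in $y$ and $M$,
\begin{align*}
\Bias[\fh(y)]=O(h^2)+O\Big(\frac1N\Big).
\end{align*}
\end{theorem}
\begin{proof}
Averaging \eqref{eq:one} gives
\begin{align}\label{eq:mean}
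E_X[\fh]=\bar\mu+O(\bar\lambda)\qquad\text{on }\Omega.
\end{align}
Here $E[\bar\lambda]=O(1/N)$. Since $\fe''$ is bounded, $\fe*\varphi_h=\fe+O(h^2)$, and so $E[\bar\mu]=f_Y(y)+O(h^2)$ by \eqref{eq:conv}.
\end{proof}

For the variance, \eqref{eq:two} handles all pairs of terms with different residuals. The next lemma handles the pairs with the same residual.

\begin{lemma}\label{lem:same}
Under assumptions (A)--(G), $E[V_j^2\one_\Omega]\le C(1+(hL)^{-1})$ for every $j$.
\end{lemma}
\begin{proof}
Fix $i\ne k$ and put $D=X_i-X_k$. By (G) and the Cauchy--Schwarz inequality,
\begin{align}\label{eq:D}
D^T\gamma\text{ has a density bounded by }C\text{ whenever }|\gamma-\alpha|\le\eta.
\end{align}
In particular $D\ne0$ almost surely. Let $D_p$ be its first coordinate of largest modulus, and put $\rho=N^{-1/2}$.

Work on $\Omega$, and let $v=w_i-w_k$ and $b=(a_{ij}+a_{kj})/2$. By \eqref{eq:affine} and the product formula for Gaussian densities,
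\begin{align}\label{eq:product}
K_{ij}K_{kj}=\varphi_{\sqrt2h}(D^T\alpha+v^T\epsb)\;
\varphi_{h/\sqrt2}\big(y-\tfrac12(X_i+X_k)^T\alpha-b^T\epsb\big).
\end{align}
We have $|v|^2=N^{-1}D^T\Phi_N^{-1}D$ and $cI\preceq\Phi_N\preceq\kappa I$. Thus $s=|v|/|D_p|$ lies between $\rho/\sqrt\kappa$ and $C\rho$, and therefore $\psi_s\le C\sqrt\kappa\,\psi_\rho$. Also $v\in\Hs$ and $b\in e_j+\Hs$, so by Lemma \ref{lem:design} the distance from $b$ to the line $\R v$ is at least $c/\sqrt\kappa$. Lemma \ref{lem:density} now bounds the conditional density of $(v^T\epsb,b^T\epsb)$ at $(z,z')$ by $C\sqrt\kappa\,\psi_{|v|}(z)$. Integrating \eqref{eq:product} over $z'$ and substituting $z=tD_p$, we obtain
\begin{align}\label{eq:W}
E_X[K_{ij}K_{kj}]\le C\sqrt\kappa\int\varphi_{\sqrt2h}(D^T\alpha+z)\psi_{|v|}(z)\,dz\le C\kappa W_{ik},
\end{align}
where
\begin{align*}
W_{ik}=\int\varphi_{\sqrt2h}(D^T\alpha+tD_p)\psi_\rho(t)\,dt.
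\end{align*}

The variable $W_{ik}$ depends only on $D$ and is at most $C/h$. We claim that $E[W_{ik}]\le C$. Bound the integral over $|t|\le\eta$ by its sum over the $J+1$ possible values of $p$. By \eqref{eq:D}, each summand has expectation at most $C\int\psi$. On $|t|>\eta$, both the supremum and the integral of $\psi_\rho$ are at most $C\rho^{1/7}$, so this part of $W_{ik}$ is at most $C\rho^{1/7}\min(|D_p|^{-1},h^{-1})$. Since $|D^T\alpha|\le C|D_p|$, \eqref{eq:D} bounds its expectation by $CN^{-1/14}(1+\log(1/h))$. The claim follows from \eqref{eq:h}.

Now write $\kappa=\sum_m\lambda_m$. For each $m$, independence gives $E[\lambda_mW_{ik}]\le C/N$ when $m\notin\{i,k\}$. There are at most $2L$ other pairs $(i,k)$, and for them $E[\lambda_mW_{ik}]\le C/(hN)$. Finally, $E[K_{ij}^2\one_\Omega]\le h^{-1}E[K_{ij}\one_\Omega]\le C/h$ by \eqref{eq:one}. Adding these bounds gives $L^2E[V_j^2\one_\Omega]\le C(L^2+L/h)$.
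\end{proof}

\begin{theorem}\label{thm:var}
Under assumptions (A)--(G), uniformly in $y$ and $M$,
\begin{align*}
\Var[\fh(y)]=O\Big(\frac1{hNL}\Big)+O\Big(\frac1L\Big)+O\Big(\frac1N\Big).
\end{align*}
\end{theorem}
\begin{proof}
On $\Omega$, averaging \eqref{eq:two} gives $N^{-2}\sum_{j\ne l}E_X[V_jV_l]=(1-N^{-1})\bar\mu^2+O(\bar\lambda)$. Combining this with \eqref{eq:mean}, and using $\bar\mu\le C$ and $\bar\lambda\ge1/N$, we find
\begin{align}\label{eq:square}
E_X[(\fh-\bar\mu)^2]=\frac1{N^2}\sum_jE_X[V_j^2]+O(\bar\lambda)\qquad\text{on }\Omega.
\end{align}
By Lemma \ref{lem:same}, $E[(\fh-\bar\mu)^2]=O(N^{-1}+(hNL)^{-1})$. Also $\Var[\bar\mu]=O(1/L)$, since $\bar\mu$ is an average of $L$ independent bounded variables. It remains to note that $\Var[\fh]\le2E[(\fh-\bar\mu)^2]+2\Var[\bar\mu]$.
\end{proof}

\begin{corollary}\label{cor:mse}
Under assumptions (A)--(G), uniformly in $y$ and $M$,
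\begin{align*}
\MSE[\fh(y)]=\Bias[\fh(y)]^2+\Var[\fh(y)]
=O(h^4)+O\Big(\frac1{hNL}\Big)+O\Big(\frac1L\Big)+O\Big(\frac1N\Big).
\end{align*}
\end{corollary}

A uniform bound cannot simply be integrated over the real line, so the MISE requires a few more lines.

\begin{corollary}\label{cor:mise}
Under assumptions (A)--(G), $\MISE[\fh]$ satisfies the bound of Corollary \ref{cor:mse}.
\end{corollary}
\begin{proof}
We repeat the proof of Theorem \ref{thm:var} under the integral sign, using $\int K_{ij}K_{kl}\,dy=\varphi_{\sqrt2h}(T_{ij}-T_{kl})$. For $j=l$ and $i=k$ this is at most $1/h$. For $j=l$ and $i\ne k$, its conditional mean obeys the bounds in \eqref{eq:W}, by the first assertion of Lemma \ref{lem:density}. Hence Lemma \ref{lem:same} holds with $\int V_j^2\,dy$ in place of $V_j^2$.

For $j\ne l$, let $\Lambda=\lambda_i+\lambda_j+\lambda_k+\lambda_l$. On $\Omega$, the conditional density of $(a_{ij}-a_{kl})^T\epsb$ is uniformly within $C\Lambda$ of the density of $\eps_j-\eps_l$. Indeed, it is at most $C\sqrt{1+\Lambda}$ by Lemmas \ref{lem:design} and \ref{lem:density}, so we may take $\Lambda$ to be small. By \eqref{eq:w}, the variable then equals $(1+\theta)\eps_j-(1+\theta')\eps_l+Z$, where $Z$ is centred and independent of $(\eps_j,\eps_l)$, and $\theta$, $\theta'$ and $E_X[Z^2]$ are $O(\Lambda)$. Two applications of \eqref{eq:perturb} with $d=1$ give the assertion. Consequently $\int(E_X[K_{ij}K_{kl}]-\mu_i\mu_k)\,dy=O(\Lambda)$.

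Since $\int\bar\mu\,dy=1$, \eqref{eq:mean} gives $\int\bar\mu\,(E_X[\fh]-\bar\mu)\,dy=O(\bar\lambda)$. Thus the integrated form of \eqref{eq:square} holds, and $E\int(\fh-\bar\mu)^2\,dy=O(N^{-1}+(hNL)^{-1})$. Finally, $\int\Var[\bar\mu]\,dy\le\|\fe\|_2^2/L$, and $\|E[\bar\mu]-f_Y\|_2\le h^2\|\fe''\|_2/2$ by Plancherel's theorem. Both norms are finite by the first step in the proof of Lemma \ref{lem:density}.
\end{proof}

\section{Bandwidth Selection and Convergence of the MSE with respect to $N$ and $M$}\label{sec:bandwidth}
The terms $h^4$ and $(hNL)^{-1}$ balance at $h=h_0(NL)^{-1/5}$. This is the bandwidth of \cite[Lemma 4.1]{flf} for a particular value of $h_0$. We allow any fixed $h_0>0$, on which the constants in this section may depend.

\begin{lemma}\label{lem:rate}
Under assumptions (A)--(E) and (G), let $h=h_0(NL)^{-1/5}$. Uniformly in $y$ and over $L\le\exp(N^{1/14})$, both $\MSE[\fh(y)]$ and $\MISE[\fh]$ are
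\begin{align*}
O\Big(\frac1{(NL)^{4/5}}\Big)+O\Big(\frac1L\Big)+O\Big(\frac1N\Big).
\end{align*}
In particular they are $O(N^{-1})$ for every $J$, and the terms that depend on $M$ are $O(M^{-4/5})$.
\end{lemma}
\begin{proof}
We have $\log(1/h)\le\frac25N^{1/14}+O(1)$, so \eqref{eq:h} holds and Corollaries \ref{cor:mse} and \ref{cor:mise} apply.
\end{proof}

This is the bound derived in \cite[Lemmas 4.3 and 4.4]{flf}, where assumption (F) restricts it to $L=o(N^9)$. The second of those lemmas reads it as a statement about $M\to\infty$ with $N$ fixed. That reading cannot be proved, even for a very regular model.

\begin{proposition}\label{prop:fixed}
Let $Y=1+Z+\eps$, where the single covariate $Z$ is uniform on $[0,1]$ and $\eps$ is standard normal. Fix $N\ge3$ and $y$. If $M\to\infty$ and $h\to0$, then $\MSE[\fh(y)]\to\infty$.
\end{proposition}
\begin{proof}
We have $T_{i1}=A+BZ_i$, where $A=\hat\alpha_0+\hat\eps_1$ and $B=\hat\alpha_1$. Given $\Xb$, the pair $(A,B)$ almost surely has a positive Gaussian density $q$. For distinct $i,k>N$, it follows that $E_X[K_{i1}K_{k1}]\to q(y,0)/|Z_i-Z_k|$ as $h\to0$. This limit has infinite mean, so $E[K_{i1}K_{k1}]\to\infty$ by Fatou's lemma. Now use $E[\fh^2]\ge M(M-1)(NL)^{-2}E[K_{i1}K_{k1}]$.
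\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
The proof accounts for each term of the MSE. Smoothing the error density costs $h^4$, and averaging over the covariates costs $1/L$. Pairs of terms with the same residual cost $1/N+1/(hNL)$. Different residuals interact only through the least squares fit, at a cost of order $\bar\lambda$, whose mean is $O(1/N)$ as soon as $X$ has a second moment. The argument relies on the linearity of OLS in the errors, and so does not apply as it stands to the nonlinear least squares fits of \cite{litu}.

\begin{thebibliography}{99}
\bibitem{rosenblatt} M.~Rosenblatt, Remarks on some nonparametric estimates of a density function, Ann. Math. Statist. 27 (1956) 832--837.
\bibitem{parzen} E.~Parzen, On estimation of a probability density function and mode, Ann. Math. Statist. 33 (1962) 1065--1076.
\bibitem{frees} E.~W. Frees, Estimating densities of functions of observations, J. Amer. Statist. Assoc. 89 (1994) 517--525.
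\bibitem{muller} U.~U. M\"uller, Estimating the density of a possibly missing response variable in nonlinear regression, J. Statist. Plann. Inference 142 (2012) 1198--1214.
\bibitem{litu} S.~Li, Y.~Tu, $\sqrt n$-consistent density estimation in semiparametric regression models, Comput. Statist. Data Anal. 104 (2016) 91--109.
\bibitem{escanciano} J.~C. Escanciano, D.~T. Jacho-Ch\'avez, $\sqrt n$-uniformly consistent density estimation in nonparametric regression models, J. Econometrics 167 (2012) 305--316.
\bibitem{stove} B.~St{\o}ve, D.~Tj{\o}stheim, A convolution estimator for the density of nonlinear regression observations, Scand. J. Statist. 39 (2012) 282--304.
\bibitem{sw2013} A.~Schick, W.~Wefelmeyer, Uniform convergence of convolution estimators for the response density in nonparametric regression, Bernoulli 19 (2013) 2250--2276.
\bibitem{sw2009} A.~Schick, W.~Wefelmeyer, Non-standard behavior of density estimators for sums of squared observations, Statist. Decisions 27 (2009) 55--73.
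\bibitem{flf} B.~Fitzpatrick, J.~Loughman, D.~I. Flitcroft, A multiple regression-enhanced convolution estimator for the density of a response variable in the presence of additional covariate information, arXiv:2104.08361 (2021).
\bibitem{rv} M.~Rudelson, R.~Vershynin, Small ball probabilities for linear images of high dimensional distributions, Int. Math. Res. Not. (2015) 9594--9617.
\bibitem{barthe} F.~Barthe, On a reverse form of the Brascamp--Lieb inequality, Invent. Math. 134 (1998) 335--361.
\bibitem{hoeffding} W.~Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13--30.
\bibitem{glaeser} G.~Glaeser, Racine carr\'ee d'une fonction diff\'erentiable, Ann. Inst. Fourier 13 (1963) 203--210.
\end{thebibliography}

\setcounter{section}{0}
\renewcommand{\thesection}{\Alph{section}}
\renewcommand{\theHsection}{app.\Alph{section}}

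\section{The design, linear forms in the errors, and conditional expectations}\label{app:lemmas}
Only assumptions (A)--(E) are used in this appendix. We start with a standard truncation argument for the design.

\begin{lemma}\label{lem:design}
There is an event $\Omega$, determined by $\Xb$, with $P(\Omega^c)\le Ce^{-cN}$, on which $\Phi_N\succeq cI$ and
\begin{align*}
\dist(\xi,\Hs)\ge\frac{c\,|\xi|}{\sqrt{1+\lambda_j+\lambda_l}}
\end{align*}
for all $j,l$ and all $\xi$ in the span of $e_j$ and $e_l$.
\end{lemma}
\begin{proof}
By (B), there are $R,c_0>0$ with $E[XX^T\one_{|X|\le R}]\succeq3c_0I$. Let $\Omega$ be the event that
\begin{align*}
\sum_mX_mX_m^T\one_{|X_m|\le R}\succeq2c_0NI.
\end{align*}
By Hoeffding's inequality \cite{hoeffding}, an average of $N$ independent variables in $[-R^2,R^2]$ deviates from its mean by more than $t$ with probability at most $2\exp(-Nt^2/(2R^4))$. Applying this to each matrix entry gives the bound on $P(\Omega^c)$.

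Deleting two terms from the sum costs at most $2R^2I$. Hence, on $\Omega$, we have $\sum_{m\ne j,l}(X_m^T\gamma)^2\ge c_0N|\gamma|^2$ for every $\gamma$, and in particular $\Phi_N\succeq c_0I$. Let $\delta=|\xi-\Xb\gamma|$. The coordinates other than $j,l$ give $c_0N|\gamma|^2\le\delta^2$. The coordinates $j,l$ then give
\begin{align*}
|\xi|\le\delta+\sqrt{N(\lambda_j+\lambda_l)}\,|\gamma|\le C\delta\sqrt{1+\lambda_j+\lambda_l}.
\end{align*}
Minimizing over $\gamma$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:density}
For nonzero $a\in\R^N$, the variable $a^T\epsb$ has a density bounded by $C\psi_{|a|}$. If $b$ is at distance $\delta>0$ from the line $\R a$, then $(a^T\epsb,b^T\epsb)$ has a density bounded at $(z,z')$ by $C\delta^{-1}\psi_{|a|}(z)$.
\end{lemma}
\begin{proof}
Let $d\in\{1,2\}$, and let $Q$ be a $d\times N$ matrix with orthonormal rows. By Gram--Schmidt orthogonalization, it suffices to show that $Q\epsb$ has a density $p$ with $p(x)\le C\psi(|x|)$.

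\emph{Step 1: one error.} Since $0\le\fe(t)+s\fe'(t)+Cs^2$ for every $s$, we have Glaeser's inequality $|\fe'|\le C\sqrt{\fe}$ \cite{glaeser}. The right side is integrable, by the Cauchy--Schwarz inequality and $\int(1+t^2)\fe<\infty$. So $\fe'$ is integrable and $\fe$ is bounded, and integration by parts gives
\begin{align*}
\int(\fe'')^2\le2\|\fe'\fe''\|_\infty+\|\fe'\|_1\|\fe'''\|_\infty<\infty.
\end{align*}
Let $\chi$ be the characteristic function of $\eps$, and put $u=|\chi|^{3/7}$. By H\"older's inequality and Plancherel's theorem,
\begin{align*}
\int u\le\Big(\int(1+t^4)|\chi|^2\Big)^{3/14}\Big(\int(1+t^4)^{-3/11}\Big)^{11/14}<\infty.
\end{align*}
As $\eps$ has a density and finite variance, $u(t)\le e^{-c\min(t^2,1)}$. Hence
\begin{align}\label{eq:u}
\int u^r\le\sqrt{\pi/(cr)}+e^{-c(r-1)}\int u\le Cr^{-1/2}\qquad(r\ge1).
\end{align}

\emph{Step 2: boundedness.} Let $z_m$ be the nonzero columns of $Q$. Then $\sum z_mz_m^T=I$, so $|z_m|\le1$ and $\sum|z_m|^2=d$. The characteristic function of $Q\epsb$ is $\Psi(\xi)=\prod\chi(z_m^T\xi)$. For a set $S$ of $d$ indices, let $\pi_S$ be the squared determinant of $(z_m)_{m\in S}$. Then $\sum_{S\ni m}\pi_S=|z_m|^2$. This is clear for $d=1$, and for $d=2$ it follows by evaluating the quadratic form $\sum_nz_nz_n^T$ at $z_m$ rotated through a right angle. In particular $\sum_S\pi_S=1$.

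Apply H\"older's inequality with the nonzero weights $\pi_S$, then a linear change of variables and \eqref{eq:u}, and then the weighted arithmetic--geometric mean inequality:
\begin{align*}
\int|\Psi|^{3/7}
&\le\prod_S\Big(\int\prod_{m\in S}u(z_m^T\xi)^{1/|z_m|^2}\,d\xi\Big)^{\pi_S}\\
&\le C\prod_S\Big(\pi_S^{-1}\prod_{m\in S}|z_m|^2\Big)^{\pi_S/2}
\le C\Big(\sum_S\prod_{m\in S}|z_m|^2\Big)^{1/2}\le C.
\end{align*}
Since $|\Psi|\le1$, Fourier inversion gives a continuous density $p\le C$.

\emph{Step 3: decay.} For $x\ne0$, put $s=\pi x/|x|^2$. The function $z\mapsto(2-2\cos s^Tz)p(z)$ equals $4p(x)$ at $z=x$, and its Fourier transform is
\begin{align*}
\Delta(\xi)=2\Psi(\xi)-\Psi(\xi+s)-\Psi(\xi-s).
\end{align*}
We have $|\Delta|\le E[(s^TQ\epsb)^2]=\sigma^2|s|^2$, and $\int|\Delta|^{3/7}\le C$ by Step 2. Therefore $4p(x)\le\int|\Delta|\le C|s|^{8/7}\le C|x|^{-8/7}$.
\end{proof}

\begin{lemma}\label{lem:moments}
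On $\Omega$, the estimates \eqref{eq:one} and \eqref{eq:two} hold for all $i,k$, all $j\ne l$, all $y$ and all $h>0$.
\end{lemma}
\begin{proof}
Condition on the covariates. For \eqref{eq:one}, take $d=1$, $S=\{j\}$ and $U=a_{ij}^T\epsb$. For \eqref{eq:two}, take $d=2$, $S=\{j,l\}$ and $U=(a_{ij}^T\epsb,a_{kl}^T\epsb)$. Let $\Lambda$ be the sum of the $\lambda$'s in the estimate concerned, and let $F=\fe^{\otimes d}$ be the density of $\epsb_S=(\eps_m)_{m\in S}$. By \eqref{eq:affine}, it is enough to prove that the density $p$ of $U$ satisfies
\begin{align*}
\|p-F\|_\infty\le C\Lambda,
\end{align*}
since we can then integrate against the kernels.

By Lemma \ref{lem:design}, both $|a_{ij}|$ and, when $d=2$, the distance from $a_{kl}$ to $\R a_{ij}$ are at least $c(1+\Lambda)^{-1/2}$. Lemma \ref{lem:density} gives $p\le C(1+\Lambda)$, so we may assume that $\Lambda$ is smaller than a suitable constant. From $\Phi_N\succeq cI$ we have
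\begin{align}\label{eq:w}
|w_i|^2=N^{-1}X_i^T\Phi_N^{-1}X_i\le C\lambda_i,\qquad
|(w_i)_m|=N^{-1}|X_m^T\Phi_N^{-1}X_i|\le C\sqrt{\lambda_i\lambda_m}.
\end{align}
Separating the errors indexed by $S$ from the others, we get $U=(I+\Theta)\epsb_S+Z$. Here $\|\Theta\|\le C\Lambda\le1/2$, and $Z$ is centred and independent of $\epsb_S$, with $E_X|Z|^2\le C\Lambda$. It remains to show that the density of any vector of this form with $\|\Theta\|\le1/2$ satisfies
\begin{align}\label{eq:perturb}
\|p-F\|_\infty\le C\big(\|\Theta\|+E_X|Z|^2\big).
\end{align}

First note that $|x||\nabla F(x)|$ is bounded. Indeed, $t\fe(t)$ is bounded by Lemma \ref{lem:density}. For $|t|\ge2$ and $r=|t|^{-1/2}$, Taylor's theorem and Chebyshev's inequality give
\begin{align*}
r^2\fe'(t)=\int_t^{t+r}\fe-\int_{t-r}^t\fe+O(r^4)=O(r^4),
\end{align*}
so $t\fe'(t)$ is bounded too. By the mean value theorem, the density $|\det(I+\Theta)|^{-1}F((I+\Theta)^{-1}x)$ of $(I+\Theta)\epsb_S$ is therefore $F(x)+O(\|\Theta\|)$, uniformly in $x$. Hence $p(x)=E_X[F(x-Z)]+O(\|\Theta\|)$. Since $Z$ is centred and $F$ has bounded second derivatives, \eqref{eq:perturb} follows.
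\end{proof}

\section{Examples concerning the assumptions}\label{app:examples}
Each of the following models satisfies assumptions (A)--(F) as they are printed in \cite{flf}, and violates \eqref{eq:main}. Here $y$ is fixed and constants may depend on it.

\begin{example}[Differentiability without bounds]\label{ex:smooth}
Let $\beta$ be a smooth even density supported in $[-1,1]$, and put $\beta_n(t)=\frac12\,8^n[\beta(8^n(t-n))+\beta(8^n(t+n))]$ for $n\ge1$. Let $Y=1+Z+\eps$, where $\fe=\sum2^{-n}\beta_n$ and the covariate $Z$ has density $g=3\sum4^{-n}\beta_n$. All moments are finite and $\fe$ is infinitely differentiable. The $\beta_n$ have disjoint supports and $\int\beta_n^2$ is proportional to $8^n$, so $g\in L^2$ and (G) holds. However, \eqref{eq:conv} gives $f_Y(1)=\int\fe g=\infty$, and the bias at $y=1$ is infinite.
\end{example}

\begin{example}[A binary covariate]\label{ex:binary}
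Let $Y=1+Z+\eps$, with $Z$ uniform on $\{0,1\}$ and $\eps$ standard normal. Whenever $X_i=X_j$ we have $T_{ij}=Y_j$. Thus $E[V_j\mid X_j,Y_j]\ge\varphi_h(y-Y_j)/2$, and
\begin{align*}
E[\fh^2]\ge N^{-2}\sum_jE[V_j^2]\ge\frac{c}{hN}.
\end{align*}
For $M=0$ and $h=N^{-3/2}$ this diverges, whereas \eqref{eq:main} would keep it bounded.
\end{example}

\begin{example}[Assumption (G) at $\gamma=\alpha$ only]\label{ex:nbhd}
Let $Z,Z',\nu,\eps$ be independent, with $Z,Z'$ uniform on $[0,1]$, $P(\nu=n)=2^{-n}$ for $n\ge1$, and $\eps$ standard normal. With $s_n=2^{5^n}$ and $\{\cdot\}$ denoting the fractional part, put
\begin{align*}
X=\big(1,\;Z,\;\{s_\nu Z\}+Z'/s_\nu\big)^T,\qquad Y=Z+\eps.
\end{align*}
The two covariates are bounded and have a joint density, and $X^T\alpha=Z$ is uniform. An affine change of the covariates makes all coefficients nonzero without changing $\fh$. Take $N=s_n^2$, $M=0$ and $h=1/N$, so that \eqref{eq:main} predicts a variance of order at most $1/N$.

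Use the notation of Lemma \ref{lem:same}. Suppose that $\Omega$ occurs, that $\nu_i=\nu_k=n$, and that $\lfloor s_nZ_i\rfloor=\lfloor s_nZ_k\rfloor$. Put $\tau=|Z_i-Z_k|+h$. Since $\kappa\le6$, $|v|$ is comparable to $|D|/s_n$, and so $|v|+h$ is comparable to $\tau$. By \eqref{eq:product}, $E_X[K_{ij}K_{kj}]$ is the density at $(Z_k-Z_i,\,y-(Z_i+Z_k)/2)$ of the Gaussian pair
\begin{align*}
\big(v^T\epsb+\sqrt2h\zeta,\;b^T\epsb+h\zeta'/\sqrt2\big),
\end{align*}
where $\zeta,\zeta'$ are further independent standard normal variables. The first coordinate has standard deviation comparable to $\tau$. Given that it equals $Z_k-Z_i$, the second has bounded mean and, by Lemma \ref{lem:design}, variance between $c$ and $C$. Hence $E_X[K_{ij}K_{kj}]\ge c/\tau$.

Integrating over the $s_n$ intervals on which $\lfloor s_nZ\rfloor$ is constant gives, for $i\ne k$,
\begin{align*}
E[K_{ij}K_{kj}\one_\Omega]\ge c\,4^{-n}\log s_n-Ch^{-1}P(\Omega^c)\longrightarrow\infty.
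\end{align*}
The identity \eqref{eq:square} does not use (G), so $N\,E[(\fh-\bar\mu)^2]\to\infty$. Since $E[\fh-\bar\mu]$ and $\Var[\bar\mu]$ are $O(1/N)$, it follows that $N\Var[\fh(y)]\to\infty$ along this sequence.
\end{example}

\end{document}
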